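\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\sqsubseteq}
\newcommand{\Dm}{\Diamond}
\newcommand{\SF}{\mathsf{S4}}
\newcommand{\csf}{\mathsf{CS4}}
\newcommand{\isf}{\mathsf{IS4}}
\newcommand{\gsf}{\mathsf{GS4}}
\newcommand{\IZF}{\mathsf{IZF}}
\newcommand{\LEM}{\mathrm{LEM}}
\newcommand{\DNS}{\mathrm{DNS}}
\newcommand{\Top}{\mathsf{Top}}
\newcommand{\Pre}{\mathsf{Pre}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Kur}{\mathrm{Kur}}
\newcommand{\Od}{\Omega_d}
\newcommand{\B}{\mathsf{B}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\kc}{\mathsf{c}}
\newcommand{\kf}{\mathsf{f}}

\title{Modalities in constructive topology:\\ the exact strength of Kuratowski's theorem}
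\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuratowski's theorem says that a subset of a topological space generates at most $14$ sets under closure and complement. We determine its strength over the intuitionistic set theory $\IZF$, with closure defined by adherent points and complement by negation.
First, we show that every inclusion between two compositions of interior, closure, and complement, asserted for all spaces, is provable, equivalent to the double negation shift, equivalent to excluded middle, or refutable. One can compute which case holds.
Second, we show that Kuratowski's theorem with the bound $n$ is equivalent to excluded middle for $14\le n\le 23$, and to the double negation shift for every $n\ge 24$.
Third, for arbitrary formulas of intuitionistic modal logic, we decide whether validity in all spaces implies either principle.
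The first and third results also hold for preorders, where the provable inclusions are exactly those of $\isf$ and of $\gsf$.
\end{abstract}

\section{Introduction}

Kuratowski~\cite{kuratowski} showed that closure and complement produce at most $14$ sets from a given subset of a space. The logical counterpart is Parry's theorem that $\SF$ has $14$ modalities~\cite{parry}. Pacheco~\cite{pacheco} recently proved that Parry's theorem fails for the non-classical logics $\csf$, $\isf$, and $\gsf$, where the modalities $(\Dm\neg\neg\Box)^{n+1}$ are pairwise non-equivalent. So finiteness needs some non-intuitionistic reasoning. We ask exactly how much.

Two principles answer the question: excluded middle ($\LEM$), and the strictly weaker \emph{double negation shift}
\[
(\DNS)\qquad \forall i\in I\,\neg\neg p_i\ \to\ \neg\neg\,\forall i\in I\,p_i .
\]
Read $\Box$, $\Dm$, and $\neg$ as interior, the set of adherent points, and logical complement. We prove the following about $\IZF$.
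\begin{itemize}
\item For modalities $\sigma$ and $\tau$, the statement ``$\sigma A\subseteq\tau A$ for every subset $A$ of every space'' is provable, equivalent to $\DNS$, equivalent to $\LEM$, or refutable. The same holds for preorders. The four cases are described by explicit calculi and are decidable (Theorem~\ref{thm:main}).
\item The statement ``every subset of every space generates at most $n$ sets under closure and complement'' is equivalent to $\LEM$ if $14\le n<24$, and to $\DNS$ if $n\ge24$. When interior is also allowed, the threshold is $51$ for spaces and $35$ for preorders (Theorem~\ref{thm:kuratowski}).
\item For subspaces of $\mathbb Q$, the bound $24$ is equivalent to $\DNS$ for $I=\mathbb N$ (Theorem~\ref{thm:rationals}).
\item For any modal formula, one can decide whether its validity in all spaces, or in all preorders, implies $\DNS$, and whether it implies $\LEM$ (Theorem~\ref{thm:formulas}).
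\end{itemize}
In particular, the consistent extensions of $\IZF$ give only three ordered monoids of modalities for the class of all spaces. They have $14$, $51$, and infinitely many elements. Any extension that proves a single new inclusion between modalities for all spaces already has a finite monoid.

\paragraph{Background.}
Two works are closest to ours. Pacheco~\cite{pacheco} decides finiteness for four fixed logics in a classical metatheory. Our column models generalize his $\gsf$-countermodel, whose intuitionistic relation consists of chains with at most two worlds. Ciraulo~\cite{ciraulo} studies Kuratowski's problem in constructive topology. He shows, among other things, that interior and complement generate at most $31$ operators; Bowron~\cite{bowron} verified their order diagram in the setting of posets. Earlier results on intuitionistic modalities with a single modal operator are due to Do\v sen~\cite{dosen} and Font~\cite{font}. We know of no earlier determination of the logical strength of the finite bounds, or of all the inclusions.

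Interpreting modal formulas inside an intuitionistic metatheory is an established idea; see Simpson~\cite{simpson}. The double negation shift goes back to Kuroda~\cite{kuroda}. Models with separate structure for $\Box$ and $\Dm$ appear, for example, in~\cite{polytopological}. We also use transitive filtrations, Heyting-valued models~\cite{grayson}, and maximal topologies~\cite{hewitt,vandouwen}.

\section{Preliminaries}

\paragraph{Syntax.}
Formulas are built from symbols $P,Q,\dots$ with $\bot,\land,\lor,\to,\Box,\Dm$, and $\neg\varphi$ abbreviates $\varphi\to\bot$. A \emph{modality}, or \emph{word}, is a finite sequence over $\{\neg,\Box,\Dm\}$. Its \emph{parity} is the parity of its number of negations. The logics $\csf\subseteq\isf\subseteq\gsf$ are as in~\cite{pacheco}.

\paragraph{Constructive topology.}
Our metatheory is classical, and we assume that $\mathsf{ZFC}$ is consistent. The following definitions are made inside $\IZF$.

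Let $\Omega$ be the set of truth values. $\LEM$ is the sentence $\forall p\in\Omega\,(p\lor\neg p)$. $\DNS$ is the double negation shift for all sets $I$ and all families in $\Omega$, and $\DNS_{\mathbb N}$ is the case $I=\mathbb N$. A truth value $p$ is \emph{dense} if $\neg\neg p$. The set $\Od$ of dense truth values is closed under $\land$ and contains each $p\lor\neg p$. We have
\[
\LEM\leftrightarrow\forall p\in\Od\ p
\qquad\text{and}\qquad
\DNS\leftrightarrow\neg\neg\LEM .
\]
For the second equivalence, apply $\DNS$ to the family $(p\lor\neg p)_{p\in\Omega}$. Conversely, $\neg\neg\LEM$ lets us assume $\LEM$ whenever we prove a negation.

A \emph{space} is a set $X$ with a family of open subsets closed under unions and finite intersections. Two sets \emph{meet} if their intersection is inhabited. For $A\subseteq X$, put
\begin{align*}
\Box A&:=\{x\mid \text{some open set containing $x$ is included in $A$}\},\\
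\Dm A&:=\{x\mid \text{every open set containing $x$ meets $A$}\},\\
\neg A&:=\{x\mid x\notin A\}.
\end{align*}
Given subsets of $X$ for the symbols, we interpret the propositional connectives pointwise and obtain $\|\varphi\|\subseteq X$. A preorder is regarded as the space whose open sets are its upsets. In that case $x\in\Box A$ iff ${\uparrow}x\subseteq A$, and $x\in\Dm A$ iff ${\uparrow}x$ meets $A$.

Throughout, $\K$ is either the class $\Top$ of spaces or the class $\Pre$ of preorders. The sentence $\Val_\K(\varphi)$ says that $\|\varphi\|=X$ for all $X\in\K$ and all valuations. If $\SF\vdash\varphi$, then $\LEM$ implies $\Val_\K(\varphi)$. Otherwise $\IZF$ refutes $\Val_\K(\varphi)$, by checking a finite countermodel.

\paragraph{Column models.}
Let $C$ be a nonempty set of \emph{columns}. Each $c\in C$ has a \emph{lower world} $(c,0)$ and an \emph{upper world} $(c,1)$. We write $x^+$ for the upper world in the column of $x$, and $x\preceq y$ for $y\in\{x,x^+\}$.

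\begin{definition}
A \emph{column model} consists of two preorders $\R$ and $\ll$ on the worlds, with $\R$ and $\preceq$ both included in $\ll$, and a valuation of the symbols by $\preceq$-upsets. The propositional connectives have their intuitionistic clauses over $\preceq$, and:
\begin{itemize}
\item $x\models\Box\varphi$ iff $y\models\varphi$ whenever $x\ll y$;
\item $x\models\Dm\varphi$ iff each of $x$ and $x^+$ has an $\R$-successor satisfying $\varphi$.
\end{itemize}
The model is:
\begin{itemize}
\item \emph{confluent} if $x\R y$ implies $x^+\R y^+$, and $x\ll y$ holds exactly when $x\R y$ or $x^+\R y$;
\item \emph{flat} if all $\ll$-successors of upper worlds are upper, and $x\ll y$ implies $x\R y$ unless $x$ is lower and $y$ is upper.
\end{itemize}
\end{definition}

Truth is preserved along $\preceq$. A confluent column model is forward confluent, backward confluent, and locally linear, so it is a $\gsf$-model in the sense of~\cite{pacheco}. In such a model, $x\models\Dm\varphi$ iff some $\R$-successor of $x$ satisfies $\varphi$.

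A \emph{kind} is a set $\kappa\subseteq\{\kc,\kf\}$. A \emph{$\kappa$-model} is a column model that is confluent if $\kc\in\kappa$ and flat if $\kf\in\kappa$. Disjoint unions of $\kappa$-models are $\kappa$-models. We put $\kappa_\Top:=\emptyset$ and $\kappa_\Pre:=\{\kc\}$.

\paragraph{Labellings.}
We will build column models twice, using the same recipe. Fix a kind $\kappa$ and a set $\Sigma$ closed under subformulas. A \emph{labelling} assigns to each world sets $\Gamma_x\subseteq\Theta_x\subseteq\Sigma$ with $\Gamma_x\subseteq\Gamma_{x^+}$. Write $x\rightsquigarrow y$ if every $\Box\psi\in\Gamma_x$ belongs to $\Gamma_y$. Write $x\Rightarrow y$ if, in addition, $\Theta_y\subseteq\Theta_x$.

Let $x\R y$ hold iff $x\Rightarrow y$ and:
\begin{itemize}
\item if $\kc\in\kappa$, then $x^+\Rightarrow y^+$;
\item if $\kf\in\kappa$ and $x$ is upper, then $y$ is upper.
\end{itemize}
Let $x\ll y$ mean:
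\begin{itemize}
\item $x\rightsquigarrow y$, when $\kappa=\emptyset$;
\item $x\R y$ or $x^+\R y$, when $\kc\in\kappa$;
\item $x\R y$, or else $x\rightsquigarrow y$ with $x$ lower and $y$ upper, when $\kappa=\{\kf\}$.
\end{itemize}
Make $P$ true at $x$ iff $P\in\Gamma_x$. In each case this defines a $\kappa$-model in which $x\ll y$ implies $x\rightsquigarrow y$. The labelling is \emph{good} if, for all $x$:
\begin{enumerate}
\item[(L1)] membership in $\Gamma_x$ obeys the clauses for $\bot,\land,\lor,\to$ on $\Sigma$, and $\Box\psi\in\Gamma_x$ implies $\psi\in\Gamma_x$;
\item[(L2)] if $\Dm\psi\in\Sigma$ and $\psi\in\Theta_x\cap\Theta_{x^+}$, then $\Dm\psi\in\Gamma_x$;
\item[(L3)] if $\Dm\psi\in\Gamma_x$, then $\psi\in\Gamma_y$ for some $y$ with $x\R y$;
\item[(L4)] if $\Box\psi\in\Sigma\setminus\Gamma_x$, then $\psi\notin\Gamma_y$ for some $y$ with $x\ll y$.
\end{enumerate}

\begin{lemma}\label{lem:label}
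Given a good labelling and a finite subformula-closed $\Sigma_0\subseteq\Sigma$, there is a $\kappa$-model with at most $16^{|\Sigma_0|}$ columns in which each $\Gamma_x\cap\Sigma_0$ is the set of members of $\Sigma_0$ true at some world.
\end{lemma}
\begin{proof}
Intersect all labels with $\Sigma_0$. The relations can only grow, so the labelling stays good. Then identify columns with the same four labels. This is harmless, because the relations depend only on these labels and on which worlds are upper.

By induction, $x\models\psi$ iff $\psi\in\Gamma_x$. The case of $\Box$ follows from (L1) and (L4). If $\Dm\psi\in\Gamma_x$, apply (L3) to $x$ and $x^+$. Conversely, $x\R y$ and $\psi\in\Gamma_y$ give $\psi\in\Theta_y\subseteq\Theta_x$. So $x\models\Dm\psi$ implies $\psi\in\Theta_x\cap\Theta_{x^+}$, and (L2) applies.
\end{proof}

\section{The case for arbitrary formulas}

We first turn finite column models into spaces inside $\IZF$. A lower world is replaced by one point for each dense truth value $p$. This point becomes equal to the upper world when $p$ holds.

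Fix a finite column model $M$. Its relations and the truth of each formula at each world are decided in $\IZF$. Let $X:=C\times\Od$. For a world $x$ in column $c$ and $p\in\Od$, put $x[p]:=(c,p)$ if $x$ is lower and $x[p]:=(c,\top)$ if $x$ is upper. Define
\[
[\varphi]:=\{(c,p)\mid (c,0)\models\varphi\ \lor\ (p\land (c,1)\models\varphi)\}.
\]
For every world $x$ we then have
\begin{equation}\label{eq:value}
x[p]\in[\varphi]\quad\text{iff}\quad x\models\varphi\ \lor\ (p\land x^+\models\varphi).
\end{equation}
So if $y\not\models\varphi$ and $y[r]\in[\varphi]$, then $y$ is lower and $r$ holds. Consequently:
\begin{equation}\label{eq:notall}
\text{if $y\not\models\varphi$, and $y$ is upper or $\neg\LEM$ holds, then }\neg\forall r\in\Od\ y[r]\in[\varphi].
\end{equation}

\begin{lemma}\label{lem:realize}
Let $M$ be a finite $\kappa_\K$-model. One can define a structure in $\K$ on $X$, with valuation $P\mapsto[P]$, such that $\IZF$ proves the following for each $\varphi$. If $M$ is flat or $\neg\LEM$ holds, then:
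\begin{enumerate}
\item $\|\varphi\|=[\varphi]$;
\item if $\varphi$ fails in $M$ and $\|\varphi\|=X$, then $\LEM$ holds.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 2 follows from Item 1: if $y\not\models\varphi$ and every $y[r]$ lies in $[\varphi]$, then every dense $r$ holds.

We prove Item 1 by induction. For dense $p$, the map from the three-element chain onto $\{\bot,p,\top\}$ is a Heyting homomorphism. This handles the propositional connectives. It remains to prove $\Box[\varphi]=[\Box\varphi]$ and $\Dm[\varphi]=[\Dm\varphi]$. Note that every point has the form $x[p]$ with $x$ lower. Note also that a dense truth value may be assumed true when we are deriving a contradiction.

\medskip\noindent\emph{Preorders.}
Order $X$ by the transitive closure of the pairs $(x[p],y[p])$ with $x\R y$. By~\eqref{eq:value} and confluence, $[\Box\varphi]$ is an upset included in $[\varphi]$, and $[\Dm\varphi]$ is a downset including $[\varphi]$. Hence $[\Box\varphi]\subseteq\Box[\varphi]$ and $\Dm[\varphi]\subseteq[\Dm\varphi]$.

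If $x\models\Dm\varphi$, choose $y$ with $x\R y\models\varphi$. Then $y[p]$ witnesses $x[p]\in\Dm[\varphi]$. If $p$ holds and $x^+\models\Dm\varphi$, apply this to $x^+[p]=x[p]$. Thus $[\Dm\varphi]\subseteq\Dm[\varphi]$.

Let $x[p]\in\Box[\varphi]$. Suppose $x^+\R y\not\models\varphi$. Assuming $p$, we have $x[p]=x^+[r]\le y[r]$ for all $r$. This contradicts~\eqref{eq:notall}, since $y$ is upper if $M$ is flat. So $x^+\models\Box\varphi$. If $x\not\models\Box\varphi$, there is then $y$ with $x\R y\not\models\varphi$, and $y[p]\in[\varphi]$ gives $p$. In either case $x[p]\in[\Box\varphi]$.

\medskip\noindent\emph{Spaces.}
For a world $x$ and $q\in\Od$, let
\[
U(x,q):=\{y[r]\mid x\R y\ \land\ (r\to q)\}\ \cup\ \{y[r]\mid x\ll y\ \land\ q\},
\]
where $r$ ranges over $\Od$. This set contains $x[q]$ and is monotone in $q$. Call $O\subseteq X$ open if, whenever $x[p]\in O$:
\begin{itemize}
\item if $x$ is upper, then $U(x,q)\subseteq O$ for some $q\in\Od$;
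\item if $x$ is lower, then $p$ holds or $U(x,p)\subseteq O$.
\end{itemize}
Since $\Od$ is closed under $\land$, this is a topology.

We check that $U(x,q)$ is open. Let $z[s]=y[r]$, with $y$ and $r$ as in one of the two clauses defining $U(x,q)$. If $y$ is upper and $z$ is lower, then $s$ holds and we are done. Otherwise $y\preceq z$, so $x\ll z$. If $q$ holds, then every $U(z,q')$ is included in $U(x,q)$. This covers the second clause. It also covers the first clause when $y$ is lower and $z$ is upper, since $r$ holds then. In the remaining case $z=y$ and $x\R z$, so $U(z,q)\subseteq U(x,q)$. This suffices if $z$ is upper. If $z$ is lower, then $s=r$ implies $q$, so $U(z,s)\subseteq U(x,q)$ as well.

\smallskip\noindent\emph{Interior.}
If $x\models\Box\varphi$, every $U(x,q)$ is included in $[\Box\varphi]$. By~\eqref{eq:value}, $[\Box\varphi]$ is therefore an open subset of $[\varphi]$.

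Conversely, let $x$ be lower and $x[p]\in O\subseteq[\varphi]$ with $O$ open. Suppose $x^+\ll y\not\models\varphi$. Assuming $p$, we obtain $q$ with $U(x^+,q)\subseteq O$. Assuming $q$ too, all $y[r]$ lie in $[\varphi]$, against~\eqref{eq:notall}. So $x^+\models\Box\varphi$. We are done if $p$ holds or $x\models\Box\varphi$. What remains is the case $U(x,p)\subseteq O$ and $x\ll y\not\models\varphi$ for some $y$. If $x\R y$, then $y[p]\in[\varphi]$ gives $p$. If not, then $y$ is upper in case $M$ is flat, and assuming $p$ again contradicts~\eqref{eq:notall}.

\smallskip\noindent\emph{Closure.}
Let $x$ be lower, $x[p]\in[\Dm\varphi]$, and $x[p]\in O$ with $O$ open. Then either $p$ holds and $x^+\models\Dm\varphi$, or $U(x,p)\subseteq O$ and $x\models\Dm\varphi$. In the first case $O$ includes some $U(x^+,q)$. In both cases $O$ contains some $y[r]$ with $y\models\varphi$. So $[\Dm\varphi]\subseteq\Dm[\varphi]$.

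Conversely, let $x$ be lower and $x[p]\in\Dm[\varphi]$. Suppose that no $\R$-successor of $x^+$ satisfies $\varphi$, and assume $p$. Then each $U(x^+,q)$ meets $[\varphi]$ in a point $y[r]$. If $M$ is flat, $y$ is an upper $\R$-successor of $x^+$, which is impossible. In general, the first clause gives $r$ and hence $q$, while the second gives $q$ directly. So every dense $q$ holds, against $\neg\LEM$. Thus $x^+\models\Dm\varphi$. Finally, $U(x,p)$ meets $[\varphi]$. So either $p$ holds or some $\R$-successor of $x$ satisfies $\varphi$. In both cases $x[p]\in[\Dm\varphi]$.
\end{proof}

For the converse we use two classical spaces. One is the Sierpi\'nski space $Z_S=\{0,1\}$, with open point $1$. The other, $Z_m$, is $\omega$ with a topology that is maximal among the $T_1$ topologies without isolated points. It exists by Zorn's lemma. The next property of maximal topologies is known~\cite{vandouwen}; we include a proof.

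\begin{lemma}\label{lem:ultra}
Let $Z\in\{Z_S,Z_m\}$ and $z\in Z$. There is an ultrafilter $\U_z$ on $Z$, closed under taking interiors, whose members containing $z$ are exactly the neighbourhoods of $z$.
\end{lemma}
\begin{proof}
For $Z_S$, take the principal ultrafilter at $1$. For $Z_m$, let $S\in\U_z$ iff $S\cup\{z\}$ is a neighbourhood of $z$. This is a proper filter, and it is closed under interiors because $Z_m$ is $T_1$.

By maximality, every subspace without isolated points is open. Given $S$, let $G$ and $H$ be the interiors of $S$ and of its complement. If a nonempty open set $O$ misses $G$, then $O\setminus S$ is dense in $O$. It therefore has no isolated points, and so lies in $H$. Thus $G\cup H$ is dense, and by symmetry we may assume that $z$ is in the closure of $G$. Then $G\cup\{z\}$ has no isolated points, so it is open and $S\in\U_z$.
\end{proof}

Let $V^Z$ be the Heyting-valued universe over the open sets of $Z$. It is a model of $\IZF$~\cite{grayson}. Write $z\Vdash F$ if $z$ belongs to the value of $F$. This relation commutes with $\land$, $\lor$, and $\exists$. Moreover, $z\Vdash\forall u\,(F(u)\to G(u))$ iff $z$ has a neighbourhood in which $z'\Vdash F(u)$ implies $z'\Vdash G(u)$ for all points $z'$ and all names $u$.

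In $V^{Z_S}$ the value of $\LEM$ is $\{1\}$, so $\DNS$ holds and $\LEM$ does not. In $Z_m$ each $Z_m\setminus\{z\}$ is dense and open, so $V^{Z_m}$ satisfies $\neg\LEM$. In particular, $\IZF$ proves neither $\DNS$ nor $\DNS\to\LEM$.

\begin{lemma}\label{lem:converse}
Let $Z\in\{Z_S,Z_m\}$, and let $\varphi$ have $n$ subformulas. If the value of $\Val_\K(\varphi)$ in $V^Z$ is not $Z$, then $\varphi$ fails in a $\kappa_\K$-model with at most $16^n$ columns, which is flat if $Z=Z_S$.
\end{lemma}
\begin{proof}
Let $\Sigma$ be the set of subformulas of $\varphi$. Let $\kappa$ be $\kappa_\K$, with $\kf$ added if $Z=Z_S$. Take names for a structure $Y$ and a valuation that witness the hypothesis. A \emph{germ} is a pair $g=(z,a)$ such that $z$ forces that $Y$ is a member of $\K$ with this valuation and that $a\in Y$. Its \emph{type} is $t(g):=(\Gamma(g),\Theta(g))$, where, for $\psi\in\Sigma$:
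\begin{itemize}
\item $\psi\in\Gamma(g)$ iff $z\Vdash a\in\|\psi\|$;
\item $\psi\in\Theta(g)$ iff $z\Vdash$ ``$U$ meets $\|\psi\|$'' for every name $U$ such that $z\Vdash$ ``$U$ is open and $a\in U$''.
\end{itemize}
Some germ has $\varphi\notin\Gamma(g)$. There are finitely many types, so $t(z',a)$ has a constant value $t^+(g)$ for $\U_z$-almost all $z'$. Take as columns the pairs $(t(g),t^+(g))$, with labels $t(g)$ below and $t^+(g)$ above. This is a labelling. By Lemma~\ref{lem:label}, it suffices to show that it is good.

Say that $g=(z,a)$ \emph{represents} $x$ if $t(g)$ and $t^+(g)$ are the labels of $x$ and $x^+$; when $Z=Z_S$ and $x$ is upper, we also require $z=1$. If $g$ represents $x$, then $(z',a)$ represents $x^+$ for $\U_z$-almost all $z'$. Indeed, the interior of $\{z'\mid t(z',a)=t^+(g)\}$ belongs to $\U_z$, and on it $t(z',a)=t^+(z',a)=t^+(g)$. Hence every world is represented. Let $w(g)$ be the lower world of the column $(t(g),t^+(g))$, except that we take the upper world when $Z=Z_S$ and $z=1$. Then $g$ represents $w(g)$.

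Fix $x$ and a germ $g=(z,a)$ representing it. By Lemma~\ref{lem:ultra}, a condition holds on a neighbourhood of $z$ iff it holds at $z$ and $\U_z$-almost everywhere. This gives (L2) and the clause for $\to$ in (L1). The rest of (L1) is immediate.

By intersecting finitely many open sets, choose a name $U_g$ such that:
\begin{itemize}
\item $z$ forces that $U_g$ is open, contains $a$, and is included in $\|\Box\chi\|$ for all $\Box\chi\in\Gamma(g)$;
\item for $\psi\in\Sigma\setminus\Theta(g)$, $z$ does not force that $U_g$ meets $\|\psi\|$.
\end{itemize}
If $\K=\Pre$, take $U_g={\uparrow}a$. We claim that
\begin{equation}\label{eq:step}
z\Vdash b\in U_g\quad\text{implies}\quad x\R w(z,b).
\end{equation}
The two properties of $U_g$ give $x\Rightarrow w(z,b)$. If $\K=\Pre$, then $a\le b$ is forced near $z$. The same reasoning at $\U_z$-almost all $z'$ then gives $x^+\Rightarrow w(z,b)^+$. If $Z=Z_S$ and $x$ is upper, then $z=1$, so $w(z,b)$ is upper. This proves~\eqref{eq:step}.

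If $\Dm\psi\in\Gamma_x$, then $z\Vdash b\in U_g\cap\|\psi\|$ for some $b$, and (L3) follows from~\eqref{eq:step}.

For (L4), let $\Box\psi\in\Sigma\setminus\Gamma_x$. Let $E$ be the set of $z'$ such that, for some $b$, $z'\Vdash b\in U_g$ and $z'\nVdash b\in\|\psi\|$. Since $z\nVdash U_g\subseteq\|\psi\|$, the complement of $E$ is not a neighbourhood of $z$. If $z\in E$, we use~\eqref{eq:step}. Otherwise $E\in\U_z$. Choose $z'\in E$, with witness $b$, so that $(z',a)$ represents $x^+$ and $z'$ forces the facts about $U_g$ that we required $z$ to force. Put $y:=w(z',b)$. Then $x\rightsquigarrow y$ and $\psi\notin\Gamma_y$. If $\K=\Pre$, then~\eqref{eq:step} for $(z',a)$ gives $x^+\R y$. If $Z=Z_S$, then $z'=1$ and $z=0$, so $x$ is lower and $y$ is upper. In every case $x\ll y$.
\end{proof}

\begin{theorem}\label{thm:formulas}
For every formula $\varphi$ and $\K\in\{\Top,\Pre\}$:
\begin{enumerate}
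\item $\IZF\vdash\Val_\K(\varphi)\to\DNS$ iff $\varphi$ fails in a finite $\kappa_\K$-model;
\item $\IZF\vdash\Val_\K(\varphi)\to\LEM$ iff $\varphi$ fails in a finite flat $\kappa_\K$-model.
\end{enumerate}
Both conditions are decidable.
\end{theorem}
\begin{proof}
Suppose that $\varphi$ fails in a finite $\kappa_\K$-model, and assume $\Val_\K(\varphi)$. If the model is flat, Lemma~\ref{lem:realize} gives $\LEM$. In general it gives $\neg\LEM\to\LEM$, and hence $\DNS$. For the converses, apply Lemma~\ref{lem:converse} to $Z_m$ and to $Z_S$, respectively. That lemma also bounds the size of the models to be searched.
\end{proof}

\section{The case for modalities}

Theorem~\ref{thm:formulas} gives lower bounds on the strength of a law. We now show that, for inclusions between modalities, these bounds are exact.

\begin{definition}
For a kind $\kappa$, let $\le_\kappa$ be the least preorder on words for which prefixing $\Box$ or $\Dm$ is monotone, prefixing $\neg$ is antitone, and, for all words $\alpha$,
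\begin{gather*}
\alpha\le\neg\neg\alpha,\qquad \Box\alpha\le\alpha\le\Dm\alpha,\qquad \Box\alpha\le\Box\Box\alpha,\\
\Dm\Dm\alpha\le\Dm\alpha,\qquad \Box\neg\alpha\le\neg\Dm\alpha,
\end{gather*}
together with
\begin{align}
&\neg\Dm\alpha\le\Box\neg\alpha &&\text{if }\kc\in\kappa,\tag{C}\\
&\Box\neg\neg\alpha\le\neg\neg\Box\alpha\ \text{ and }\ \neg\Dm\alpha\le\neg\neg\Box\neg\alpha&&\text{if }\kf\in\kappa.\tag{F}
\end{align}
\end{definition}

\begin{lemma}\label{lem:sound}
If $\sigma\le_{\kappa_\K}\tau$, then $\IZF$ proves $\Val_\K(\sigma P\to\tau P)$. If $\sigma\le_{\kappa_\K\cup\{\kf\}}\tau$, then $\IZF+\DNS$ proves it.
\end{lemma}
\begin{proof}
The basic axioms and rules hold in every space, and (C) holds in every preorder, directly from the definitions. The axioms (F) hold under $\LEM$, and their right sides are negations. So they hold under $\neg\neg\LEM$.
\end{proof}

We next prove completeness for column models. A column has just one upper world, so all negations false at its lower world must be refuted by that same world. Parity will make this possible.

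Fix $\kappa$ and write $\le$ for $\le_\kappa$. Note that $\alpha\le\neg\beta$ iff $\beta\le\neg\alpha$, and that $\Box\gamma\le\alpha$ implies $\Box\gamma\le\Box\alpha$. A set of words is \emph{consistent} if it has no members $\alpha,\beta$ with $\alpha\le\neg\beta$. It is \emph{pure} if all its members have the same parity. Comparable words have the same parity, so \emph{every pure set is consistent}.

Every consistent set extends to a maximal one, $\Delta$. If $\alpha\notin\Delta$, then $\alpha\le\neg\delta$ for some $\delta\in\Delta$, because $\{\alpha\}$ is consistent. It follows that $\Delta$ is an upset and that $\neg\alpha\in\Delta$ iff $\alpha\notin\Delta$.

\begin{definition}
A \emph{canonical column} is a pair $(\Delta,T)$, where $\Delta$ is maximal consistent, $T$ is a downset, and no word in $\Delta\cap T$ begins with $\neg$. If $\kappa\ne\emptyset$, we also require $T$ to be pure. For a world $x$ of this column, let $T_x$ be $T$ if $x$ is lower, and the complement of $\Delta$ if $x$ is upper. Put
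\[
\Gamma_x:=\Delta\setminus T_x,\qquad
\Theta_x:=\begin{cases}
\{\alpha\mid\Dm\alpha\in\Gamma_x\}&\text{if }\kc\in\kappa,\\
\{\alpha\mid\Dm\alpha\notin T_x\}&\text{otherwise.}
\end{cases}
\]
\end{definition}

Identifying $\alpha$ with $\alpha P$, this is a labelling for the set $\Sigma$ consisting of $\bot$ and all words. Each $\Gamma_x$ is an upset, and the two definitions of $\Theta_x$ agree at upper worlds.

\begin{lemma}\label{lem:extend}
Let $S$ be consistent, and let $T'$ be a downset that is pure or included in some $T_x$. Suppose that no member of $S$ lies below a word $\neg\beta\in T'$. Then some maximal consistent $\Delta'\supseteq S$ contains no word $\neg\beta\in T'$.
\end{lemma}
\begin{proof}
The set $N:=\{\beta\mid\neg\beta\in T'\}$ is pure or included in $\Gamma_{x^+}$, so it is consistent. By hypothesis $S\cup N$ is consistent. Extend it to $\Delta'$.
\end{proof}

\begin{lemma}\label{lem:good}
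The canonical labelling is good.
\end{lemma}
\begin{proof}
Fix a world $x$ in a column $(\Delta,T)$. We have $\neg\alpha\in\Gamma_x$ iff $\alpha\notin\Delta$, and $\Gamma_x$ is an upset. This gives (L1). Condition (L2) is immediate.

Write $S^\Box$ for the set of words in $S$ beginning with $\Box$. Put $T_x^\Dm:=\{\beta\mid\Dm\beta\in T_x\}$, which is a downset included in $T_x$. We need three facts.
\begin{enumerate}
\item[(a)] \emph{If $\Dm\alpha\in\Delta$, then $\Delta^\Box\cup\{\alpha\}$ is consistent.} Indeed, $\Box\gamma\le\neg\alpha$ implies $\Box\gamma\le\Box\neg\alpha\le\neg\Dm\alpha$.
\item[(b)] \emph{If $\Box\alpha\notin\Gamma_x$, then $\Gamma_x^\Box$ is disjoint from ${\downarrow}\alpha$.} Indeed, $\Box\gamma\le\alpha$ implies $\Box\gamma\le\Box\alpha$.
\item[(c)] \emph{If $\kappa\ne\emptyset$ and $\Delta^\Box\subseteq\Gamma_{y^+}$, then $x^+\R y^+$.} Indeed, let $\Dm\beta\notin\Delta$. Then $\neg\Dm\beta\in\Delta$, so $\Box\neg\beta\in\Delta$ by (C) or (F). Hence $\Box\neg\beta\in\Gamma_{y^+}$ and $\Dm\beta\notin\Gamma_{y^+}$.
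\end{enumerate}

\noindent\emph{Claim.} Suppose that $\kappa=\emptyset$ or $x$ is lower. Let $S_0$ be empty, or $\{\alpha\}$ with $\Dm\alpha\in\Gamma_x$. Let $T'\supseteq T_x^\Dm$ be a downset disjoint from $\Gamma_x^\Box\cup S_0$. Suppose that $T'$ is pure, or that $\kappa=\emptyset$ and $T'\subseteq T_x$. Then there is $y$ with $x\R y$, $T_y=T'$, and $S_0\subseteq\Gamma_y$.

\smallskip
To prove the claim, let $S$ be $\Delta^\Box\cup S_0$ if $\kc\in\kappa$, and $\Gamma_x^\Box\cup S_0$ otherwise. It is consistent by (a). No member of $\Gamma_x^\Box\cup S_0$ lies below a member of $T'$. Suppose that $\kc\in\kappa$, $\Box\gamma\in\Delta$, and $\Box\gamma\le\neg\beta\in T'$. Then $\neg\Dm\beta\in\Delta$, so $\neg\Dm\beta\in\Gamma_x$, and (C) gives $\Box\neg\beta\in\Gamma_x^\Box$. But $\Box\neg\beta\le\neg\beta\in T'$, a contradiction.

So Lemma~\ref{lem:extend} gives a canonical column $(\Delta',T')$ with $S\subseteq\Delta'$. Let $y$ be its lower world. Then $\Gamma_x^\Box\cup S_0\subseteq\Gamma_y$. If $\Dm\beta\in T_x$, then $\Dm\Dm\beta\in T_x$, so $\Dm\beta\in T'$. When $\kc\notin\kappa$, this says that $\Theta_y\subseteq\Theta_x$. When $\kc\in\kappa$, (c) gives $x^+\R y^+$. In particular, $\Dm\beta\in\Delta'\setminus T'$ implies $\Dm\beta\in\Delta\setminus T_x$, so again $\Theta_y\subseteq\Theta_x$. This proves the claim.

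\smallskip
For (L3), let $\Dm\alpha\in\Gamma_x$. If $\kappa=\emptyset$ or $x$ is lower, apply the claim with $S_0=\{\alpha\}$ and $T'=T_x^\Dm$. Otherwise extend $\Delta^\Box\cup\{\alpha\}$ to a maximal consistent $\Delta'$. By (c), the upper world of $(\Delta',\emptyset)$ is a witness.

For (L4), let $\Box\alpha\notin\Gamma_x$. There are three cases.

\emph{Either $\kappa=\emptyset$, or $\kappa=\{\kc\}$ and $x$ is upper.} By (b) and Lemma~\ref{lem:extend}, there is a column $(\Delta',{\downarrow}\alpha)$ with $\Gamma_x^\Box\subseteq\Delta'$. Its lower world $y$ satisfies $x\rightsquigarrow y$ and $\alpha\notin\Gamma_y$. This suffices for $\kappa=\emptyset$. For $\kappa=\{\kc\}$, fact (c) and $\Theta_y\subseteq\Theta_{y^+}$ give $x\R y$.

\emph{$\kf\in\kappa$ and $x$ is upper.} The set $\Delta^\Box\cup\{\neg\alpha\}$ is consistent, since $\Box\gamma\le\neg\neg\alpha$ implies $\Box\gamma\le\Box\neg\neg\alpha\le\neg\neg\Box\alpha$. Extend it to $\Delta'$. By (c), the upper world of $(\Delta',\emptyset)$ is a witness.

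\emph{$\kappa\ne\emptyset$ and $x$ is lower.} If $\Box\alpha\notin\Delta$, the witness for $x^+$ also serves for $x$. Otherwise $\Box\alpha\in T_x$. Then $T':=T_x^\Dm\cup{\downarrow}\alpha$ is pure, and it is disjoint from $\Gamma_x^\Box$ by (b). Apply the claim with $S_0=\emptyset$.
\end{proof}

\begin{lemma}\label{lem:complete}
If $\sigma\not\le_\kappa\tau$, then $\sigma P\to\tau P$ fails in a finite $\kappa$-model.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:extend} to $\{\sigma\}$ and the pure downset ${\downarrow}\tau$. We obtain a lower world $x$ with $\sigma\in\Gamma_x$ and $\tau\notin\Gamma_x$. Now use Lemmas~\ref{lem:good} and~\ref{lem:label}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\sigma,\tau$ be modalities, $\K\in\{\Top,\Pre\}$, and $\kappa=\kappa_\K$. Over $\IZF$, the sentence $\Val_\K(\sigma P\to\tau P)$ is:
\begin{enumerate}
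\item provable, if $\sigma\le_\kappa\tau$;
\item equivalent to $\DNS$, if $\sigma\not\le_\kappa\tau$ and $\sigma\le_{\kappa\cup\{\kf\}}\tau$;
\item equivalent to $\LEM$, if $\sigma\not\le_{\kappa\cup\{\kf\}}\tau$ and $\SF\vdash\sigma P\to\tau P$;
\item refutable, if $\SF\nvdash\sigma P\to\tau P$.
\end{enumerate}
Exactly one case holds, and it can be computed from $\sigma$ and $\tau$.
\end{theorem}
\begin{proof}
The upper bounds come from Lemma~\ref{lem:sound} and the soundness of $\SF$ under $\LEM$. The lower bounds in Items 2 and 3 come from Lemma~\ref{lem:complete} and Theorem~\ref{thm:formulas}. Item 4 was noted in the preliminaries. The cases are exhaustive, and they are exclusive because $\top$, $\DNS$, $\LEM$, and $\bot$ are pairwise non-equivalent over $\IZF$. Theorem~\ref{thm:formulas} and the decidability of $\SF$ tell them apart.
\end{proof}

The theorem connects the logics of~\cite{pacheco} with the spaces of~\cite{ciraulo}.

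\begin{corollary}\label{cor:logics}
An implication $\sigma P\to\tau P$ between modalities is $\IZF$-provably valid in all spaces iff it belongs to $\csf+\neg\Dm\bot$. It is $\IZF$-provably valid in all preorders iff it belongs to $\isf$, iff it belongs to $\gsf$.
\end{corollary}
\begin{proof}
The axioms and rules of $\le_\emptyset$ hold in $\csf+\neg\Dm\bot$, which is constructively sound for spaces. Those of $\le_{\{\kc\}}$ hold in $\isf\subseteq\gsf$, and $\gsf$ is sound for confluent column models. Apply Theorem~\ref{thm:main} and Lemma~\ref{lem:complete}.
\end{proof}

\section{The case for Kuratowski's theorem}

We first count the modalities under $\DNS$. Put $\B:=\neg\neg\Box$ and $\D:=\neg\neg\Dm$.

\begin{lemma}\label{lem:count}
Up to equality provable in $\IZF+\DNS$, there are exactly $51$ modalities for spaces, of which $24$ can be written with $\neg$ and $\Dm$ only. For preorders there are exactly $35$ modalities.
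\end{lemma}
\begin{proof}
\emph{Upper bound for spaces.}
As for any interior and closure operators, a word without $\neg$ equals one of the seven \emph{positive} words: the empty word, $\Box$, $\Dm$, $\Box\Dm$, $\Dm\Box$, $\Box\Dm\Box$, and $\Dm\Box\Dm$.

Call a word \emph{regular} if it begins with $\neg$. Under $\neg\neg\LEM$, classically equal regular words are equal. So each regular word equals one of
\[
\nu,\quad \B\nu,\quad \D\nu,\quad \B\D\nu,\quad \D\B\nu,\quad \B\D\B\nu,\quad \D\B\D\nu,
\qquad\nu\in\{\neg,\neg\neg\}.
\]
Every word containing $\neg$ thus equals some $\pi\rho$ with $\pi$ positive and $\rho$ in this list. For regular $\rho$ we have:
\begin{itemize}
\item $\Dm\D\rho=\D\rho$, because $\D\rho\le\Dm\D\rho\le\D\D\rho=\D\rho$;
\item $\Box\B\rho=\Box\rho$, because $\Box\rho\le\B\rho\le\rho$;
\item if $\B\D\rho=\rho$, then $\Box\Dm\rho=\Box\Dm\Box\rho=\Box\rho$, because
\[
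\Box\rho\le\Box\Dm\Box\rho\le\Box\Dm\rho\le\Box\D\rho=\Box\B\D\rho=\Box\rho.
\]
\end{itemize}
Let $\pi$ be nonempty. By the first two identities, we may assume that $\rho$ is one of $\nu,\B\nu,\B\D\nu,\B\D\B\nu$, and that $\pi$ ends in $\Dm$ if $\rho=\nu$. By the third, we may assume $\pi\in\{\Box,\Dm,\Dm\Box\}$ for the last two choices of $\rho$. For each $\nu$ this leaves $7+3+6+3+3=22$ words. We list them with one row for each classical value:
\[
\begin{array}{l}
\nu\\
\Box\nu,\quad \B\nu\\
\Dm\nu,\quad \D\nu\\
\Box\Dm\nu,\quad \Box\D\nu,\quad \B\D\nu\\
\Dm\Box\Dm\nu,\quad \Dm\Box\D\nu,\quad \Dm\B\D\nu,\quad \D\B\D\nu\\
\Box\Dm\Box\nu,\quad \Box\Dm\B\nu,\quad \Box\D\B\nu,\quad \B\D\B\nu\\
\Dm\Box\nu,\quad \Dm\Box\Dm\B\nu,\quad \Dm\Box\D\B\nu,\quad \Dm\B\nu,\quad \Dm\B\D\B\nu,\quad \D\B\nu.
\end{array}
\]
So there are at most $7+2\cdot22=51$ modalities.

\smallskip\noindent\emph{Lower bound for spaces.}
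Classically distinct words are distinct. On a one-point space, apply a word to a dense truth value $p$. A positive word returns $p$, while a word containing $\neg$ returns a constant, $\top$ or $\bot$. As $\DNS$ does not imply $\LEM$, the positive words differ from all others. It remains to separate the words within each row.

The sets $\neg A$ and $\neg\neg A$ range over the same family, which is closed under $\B$. So we may take $\nu=\neg\neg$, and equalities survive the replacement of $\nu$ by $\B\nu$. This replacement, prefixing by $\Dm$, or both, maps each of rows $2$ to $6$ injectively into the last row. Call the entries of the last row $e_1,\dots,e_6$. They satisfy
\[
e_1\le e_2\le e_3\le e_5\le e_6\qquad\text{and}\qquad e_2\le e_4\le e_5.
\]
By Theorem~\ref{thm:formulas}, it suffices to refute $e_6\le e_5$, $e_3\le e_4$, $e_4\le e_3$, and $e_2\le e_1$ in finite flat models.

Let $M_0$ be the flat confluent model with lower worlds $s,t,u,v$ in which the only nontrivial $\R$-pairs are
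\[
s^+\R u^+,\qquad t^+\R u^+,\qquad t^+\R v^+.
\]
Let $P$ hold exactly at $u$ and $u^+$. Then $\B\nu P$ holds exactly on the column of $u$, $\D\B\nu P$ on the columns of $s,t,u$, and both $\Box\D\B\nu P$ and $\B\D\B\nu P$ on the columns of $s,u$. Hence $t$ satisfies $e_6P$ but not $e_5P$, and $s$ satisfies $e_3P$ but not $e_4P$.

Adding the pair $u\ll v^+$ to $M_0$ gives a flat model where $u$ satisfies $e_4P$ but not $e_3P$. Adding $u\ll s^+$ instead gives a flat model where $u$ satisfies $e_2P$ but not $e_1P$. So the $51$ words are distinct.

\smallskip\noindent\emph{The other counts.}
Each regular word equals one written with $\neg$ and $\Dm$ only. Hence the $\{\neg,\Dm\}$-words give exactly the empty word, $\Dm$, the $14$ regular words, and the $8$ words $\Dm\nu$, $\Dm\B\nu$, $\Dm\B\D\nu$, $\Dm\B\D\B\nu$. The total is $24$.

In preorders $\Box\neg=\neg\Dm$, so $\Box\rho=\B\rho$ for regular $\rho$. Then $e_1=e_2=e_4$ and $e_3=e_5$, and the rows shrink to at most $1,1,2,2,3,2,3$ entries. The confluent model $M_0$ separates $e_4,e_5,e_6$. The maps used above then separate the remaining entries of the other rows. The total is $7+2\cdot14=35$.
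\end{proof}

Pacheco~\cite[Section 4]{pacheco} gives a $\gsf$-model in which the sets $\|(\Dm\neg\neg\Box)^{n+1}P\|$ increase strictly with $n$. His sequence exhibits all three unprovable cases of Theorem~\ref{thm:main}. For spaces and for preorders, the inclusion
\[
(\Dm\neg\neg\Box)^{n+1}A\subseteq(\Dm\neg\neg\Box)^nA
\]
is refutable for $n=0$. For $n=1$ it is classically valid and fails in $M_0$, so it is equivalent to $\LEM$. For $n\ge2$, both sides equal $e_5A$ under $\DNS$. By Corollary~\ref{cor:logics} the inclusion is unprovable, so it is equivalent to $\DNS$.

\begin{corollary}
Let $T$ be a consistent extension of $\IZF$. Count modalities up to $T$-provable equality in all spaces. There are $14$ if $T\vdash\LEM$, and $51$ if $T$ proves $\DNS$ but not $\LEM$. Otherwise there are infinitely many, and $T$ proves the same inclusions between them as $\IZF$.
\end{corollary}
\begin{proof}
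Combine Theorem~\ref{thm:main}, Lemma~\ref{lem:count}, and the sequence just discussed.
\end{proof}

Next we construct an infinite orbit that uses only closure and complement.

\begin{lemma}[$\IZF$]\label{lem:forest}
Let $I$ be an inhabited directed preorder. Let $(p_i)_{i\in I}$ be dense truth values such that $p_j\to p_i$ for $i\le j$, and $\neg\forall i\,p_i$. Then some space $X$ has a subset $A$ for which the sets $\D^kA$, $k\in\mathbb N$, are pairwise distinct. If $I=\mathbb N$, then $X$ can be taken to be a subspace of $\mathbb Q$.
\end{lemma}
\begin{proof}
Let $X$ consist of the pairs $(h,s)$, where $h\in\mathbb N$ and $s$ is a sequence in $I$ of length at most $h$, such that $p_i$ holds for every entry $i$ of $s$ except possibly the last. The \emph{rank} of $x=(h,s)$ is $h-|s|$. Put
\[
N(x,i):=\{x\}\cup\{(h,t)\in X\mid t\text{ extends or equals }s^\frown j\text{ for some }j\ge i\}.
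\]
Call $O$ open if for each $x\in O$ it includes some $N(x,i)$. This is a topology, and each $N(x,i)$ is open. Let $A_k$ be the set of points of rank at most $k$. These sets are pairwise distinct, as the points $(h,\langle\rangle)$ show. It suffices to prove $\D A_k=A_{k+1}$.

Clearly $A_k\subseteq\D A_k$. Let $x=(h,s)$ have rank $k+1$. Suppose that $s$ is empty or that $p_j$ holds for its last entry $j$. Then $(h,s^\frown i)\in N(x,i)\cap A_k$ for all $i$, so $x\in\Dm A_k$. Since the $p_j$ are dense, $x\in\D A_k$ in any case. Now let $x$ have rank at least $k+2$. A point of $N(x,i)\cap A_k$ properly extends some $s^\frown j$ with $j\ge i$, and so yields $p_i$. Since $\neg\forall i\,p_i$, we get $x\notin\Dm A_k$ and $x\notin\D A_k$.

For $I=\mathbb N$, assign to $(h,\langle\rangle)$ the interval $[2h,2h+1]$. If $x=(h,s)$ has the interval $[a,a+l]$, assign to $(h,s^\frown j)$ the interval $[a+l4^{-j-1},\,a+2l4^{-j-1}]$. Send each point to the left endpoint of its interval. This map is injective. For $i\ge1$, the preimage of the open ball with centre $a$ and radius $3l4^{-i-1}$ is $N(x,i)$. So the map embeds $X$ into $\mathbb Q$.
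\end{proof}

For $\Xi\subseteq\{\neg,\Box,\Dm\}$ and a numeral $n$, let $\Kur_\K(\Xi,n)$ be the following sentence: for every $X\in\K$ and $A\subseteq X$, there is a list of $n$ subsets of $X$ containing $\sigma A$ for every word $\sigma$ over $\Xi$. Kuratowski's theorem is $\Kur_\Top(\{\neg,\Dm\},14)$.

\begin{theorem}\label{thm:kuratowski}
Let $(\K,\Xi,m)$ be one of
\[
(\Top,\{\neg,\Dm\},24),\qquad(\Top,\{\neg,\Box,\Dm\},51),\qquad(\Pre,\{\neg,\Box,\Dm\},35).
\]
Over $\IZF$, the sentence $\Kur_\K(\Xi,n)$ is refutable if $n<14$, equivalent to $\LEM$ if $14\le n<m$, and equivalent to $\DNS$ if $n\ge m$.
\end{theorem}
\begin{proof}
$\LEM$ gives the bound $14$. Under $\DNS$, the $m$ sets provided by Lemma~\ref{lem:count} are closed under the operations in $\Xi$, which gives the bound $m$.

Conversely, assume $\Kur_\K(\Xi,n)$. By the finite pigeonhole principle, among any $n+1$ words over $\Xi$ there are two that agree on a given $A$. For $n<14$ this fails in a finite classical model separating the $14$ modalities of $\SF$.

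Let $n<m$, and take $n+1$ of the $m$ distinct words in Lemma~\ref{lem:count}. By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, any two of them are separated in a finite flat $\kappa_\K$-model. Apply Lemma~\ref{lem:realize} to the disjoint union of these models. Two of the words, $\sigma$ and $\tau$, agree on $[P]$. So $\|\sigma P\leftrightarrow\tau P\|=X$, and $\LEM$ follows.

Let $n\ge m$, and assume $\neg\LEM$ towards a contradiction. If $\K=\Top$, apply Lemma~\ref{lem:forest} to $I=\Od$, ordered by reverse implication, with $p_i=i$. If $\K=\Pre$, take $n+1$ of the words $(\Dm\neg\neg\Box)^{k+1}$. They are pairwise non-equivalent in $\gsf$, and hence under $\le_{\{\kc\}}$. So the argument of the previous paragraph applies with finite confluent models, and yields $\LEM$.
\end{proof}

Finally, no uniform bound is needed to recover $\DNS$, and countable instances of $\DNS$ are already detected by subspaces of $\mathbb Q$.

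\begin{theorem}\label{thm:rationals}
The following are equivalent over $\IZF$:
\begin{enumerate}
\item $\DNS_{\mathbb N}$;
\item every subset of every subspace of $\mathbb Q$ generates at most $24$ sets under closure and complement in that subspace;
\item for every subset $A$ of every subspace of $\mathbb Q$, there are $k<l$ with $\D^kA=\D^lA$.
\end{enumerate}
The same holds with $\DNS$ in place of $\DNS_{\mathbb N}$ and arbitrary spaces in place of subspaces of $\mathbb Q$.
\end{theorem}
\begin{proof}
Assume $\DNS_{\mathbb N}$ and let $A\subseteq X\subseteq\mathbb Q$. We verify the axioms (F). Suppose $O\cap X\subseteq\neg\neg A$ for a ball $O$. Then $\neg\neg(q\in O\cap X\to q\in A)$ for each $q\in\mathbb Q$, and so $\neg\neg(O\cap X\subseteq A)$. Hence $\Box\neg\neg A\subseteq\neg\neg\Box A$. If $x\notin\Box\neg A$, then for each $n$ it is not false that the ball of radius $2^{-n}$ around $x$ meets $A$. So $x\in\neg\neg\Dm A$. By contraposition, $\neg\Dm A\subseteq\neg\neg\Box\neg A$.

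Thus $\le_{\{\kf\}}$ is sound in $X$. By Theorem~\ref{thm:main}, it derives every equality between modalities that $\IZF+\DNS$ proves for all spaces. Item 2 now follows from Lemma~\ref{lem:count}. Item 3 follows from Item 2 by the pigeonhole principle.

Assume Item 3, and let $q_0,q_1,\dots$ be dense. If $\neg\forall n\,q_n$, then Lemma~\ref{lem:forest} with $p_i:=q_0\land\dots\land q_i$ contradicts Item 3. Hence $\neg\neg\forall n\,q_n$.

For arbitrary spaces, use Theorem~\ref{thm:kuratowski}, and Lemma~\ref{lem:forest} with $I=\Od$.
\end{proof}

\section{Conclusion}

Over $\IZF$, the two assertions in Kuratowski's theorem have different strengths. Finiteness of the bound is the double negation shift, while the value $14$ is excluded middle. No other nontrivial principle is expressed by an inclusion between modalities asserted for all spaces or all preorders. Two questions remain.

The first concerns larger fragments. Theorem~\ref{thm:main} does not extend to all formulas, since $\neg P\lor\neg\neg P$ expresses weak excluded middle. We do not know the full list of principles that arise when only intersection is added.

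The second concerns other relations. Our completeness proof rests on the parity of negations, which makes sense without reflexivity or transitivity. We do not know whether the same four cases are exhaustive for every class of frames in the modal cube.

\begin{thebibliography}{99}
\bibitem{polytopological} J.~P. Aguilera, D. Fern\'andez-Duque, and L. Pacheco. Polytopological semantics for intuitionistic modal logics. arXiv:2604.23234, 2026.
\bibitem{bowron} M. Bowron. Kuratowski monoids on posets. arXiv:2504.14475, 2025.
\bibitem{ciraulo} F. Ciraulo. Kuratowski's problem in constructive topology. \emph{J. Log. Anal.} 17:FDS1, 2025.
\bibitem{dosen} K. Do\v sen. Models for stronger normal intuitionistic modal logics. \emph{Studia Logica} 44:39--70, 1985.
\bibitem{vandouwen} E.~K. van Douwen. Applications of maximal topologies. \emph{Topology Appl.} 51:125--139, 1993.
\bibitem{font} J.~M. Font. Modality and possibility in some intuitionistic modal logics. \emph{Notre Dame J. Formal Logic} 27:533--546, 1986.
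\bibitem{grayson} R.~J. Grayson. Heyting-valued models for intuitionistic set theory. In \emph{Applications of Sheaves}, Lecture Notes in Math. 753, pages 402--414. Springer, 1979.
\bibitem{hewitt} E. Hewitt. A problem of set-theoretic topology. \emph{Duke Math. J.} 10:309--333, 1943.
\bibitem{kuratowski} C. Kuratowski. Sur l'op\'eration $\bar A$ de l'analysis situs. \emph{Fund. Math.} 3:182--199, 1922.
\bibitem{kuroda} S. Kuroda. Intuitionistische Untersuchungen der formalistischen Logik. \emph{Nagoya Math. J.} 2:35--47, 1951.
\bibitem{pacheco} L. Pacheco. Modalities in non-classical variations of $\mathsf{S4}$. arXiv:2609.00736, 2026.
\bibitem{parry} W.~T. Parry. Modalities in the \emph{Survey} system of strict implication. \emph{J. Symbolic Logic} 4:137--154, 1939.
\bibitem{simpson} A. Simpson. \emph{The Proof Theory and Semantics of Intuitionistic Modal Logic}. PhD thesis, University of Edinburgh, 1994.
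\end{thebibliography}

\end{document}
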